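# Beating Random Ranking with Bounded-Precision Scores Is Quasi-NP-Hard, Even When a Linear Ranker Has Perfect NDCG@k

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well an efficient learner can optimize NDCG@k. Fix $k<r<n$. Suppose that each query has $n$ documents in $\mathbb R^d$, of which $r$ are relevant, and that some linear ranker has NDCG@k equal to one on every query, with inverse-polynomial margin. A random ranking obtains $r/n$. We prove that no quasi-polynomial-time learner can guarantee $r/n+\varepsilon$, unless NP has randomized quasi-polynomial-time algorithms. The learner may output any linear function, or any circuit that scores documents one at a time with up to $2^{(\log_2 d)^{1/6}}$ output bits. For $r\le k$ the perceptron obtains $1-\varepsilon$, so one extra relevant document moves the optimal guarantee from perfect to trivial. The proof is a general reduction that needs only a condition on the first two moments of the hidden ranker's scores.

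## 1 Introduction

Learning to rank builds a function that scores each document of a query, and the documents are then sorted by score. The result is usually judged by Normalized Discounted Cumulative Gain at a cutoff $k$ (NDCG@k) [2]. A long-standing aim is to optimize this measure directly.

The main approach is to minimize a convex upper bound on the NDCG loss [1,3,4]. Lu et al. [1] derive such a bound by putting weights on documents and document pairs. Their bound contains an additive constant, which comes from the cutoff and from documents with equal labels. Kar et al. [5] meet a related obstacle for precision at $k$. They define a weak margin condition, which asks only that some $k$ relevant documents lead the list. Their surrogate for this condition is nonconvex, and their convex surrogates need stronger conditions.

These results leave open whether a better loss, or a richer model such as a tree ensemble or a neural network, can remove the obstacle. In this paper we show that in the worst case it cannot, assuming that NP has no randomized quasi-polynomial-time algorithms. The result covers all linear scoring functions and all scoring functions of bounded output precision. For binary labels it determines the optimal guarantee at every fixed list length and cutoff. For example, take lists of three documents, two of them relevant, and suppose that a linear ranker always puts a relevant document first. It is hard to learn a scoring function of these kinds that does so with probability $2/3+\varepsilon$.

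## 2 Normalized Discounted Cumulative Gain (NDCG)

Fix a list length $n$, a cutoff $k<n$ and labels $y_1\ge\dots\ge y_n\ge0$ with $y_1>0$. A query is a list of feature vectors $x_1,\dots,x_n\in\mathbb R^d$, where document $i$ has label $y_i$. A *scorer* $f:\mathbb R^d\to\mathbb R$ ranks the documents by $f(x_i)$. Equal scores are ordered uniformly at random. If $\pi(i)$ is the position of document $i$, then

$$\text{NDCG@k}=\frac{\sum_{i:\pi(i)\le k}(2^{y_i}-1)/\log_2(1+\pi(i))}{\sum_{i\le k}(2^{y_i}-1)/\log_2(1+i)}.\tag{1}$$

A query distribution has *margin $\gamma$* if all feature vectors have norm at most one and some unit vector $w$ has the following property. Each query can be listed in non-increasing label order so that each of the first $k$ documents scores at least $\gamma$ more, under $\langle w,\cdot\rangle$, than every document with a smaller label. The ranker $w$ then has NDCG@k equal to one. For binary labels with at least $k$ relevant documents, this is the weak margin condition of [5].

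Let $\varepsilon_d=2^{-(\log_2 d)^{1/6}}$. A scorer is *admissible* if it is linear, or if it takes at most $2^b$ values for some integer $b\le1/\varepsilon_d$. This bound on $b$ eventually exceeds every power of $\log d$. In comparison, the perfect ranker remains perfect when its scores are rounded to $O(\log(1/\gamma))$ bits.

An *efficient learner* draws labeled queries and runs in time $2^{\mathrm{polylog}\,d}$. It outputs a weight vector, or a scoring circuit with at most $1/\varepsilon_d$ output bits. It *guarantees* a value on a family of distributions if, for all large $d$ and every member of the family, its output has at least that expected value with probability at least $2/3$. Our lower bounds assume

$$\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(2^{\mathrm{polylog}\,N}\big).\tag{2}$$

## 3 Direct Optimization of NDCG

### 3.1 Existing Guarantee

Say that the cutoff *splits a tie* if $y_k=y_{k+1}>y_n$.

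If it does not, the margin condition gives $\langle w,x_i-x_j\rangle\ge\gamma$ for all pairs with $i\le k$ and $y_i>y_j$. A perceptron that updates on a violated pair then makes at most $4/\gamma^2$ updates. The usual online-to-batch conversion gives expected NDCG@k at least $1-\varepsilon$ in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$. This argument is standard; see [4].

### 3.2 Analysis of a Tie at the Cutoff

If the cutoff splits a tie, a perfect ranker may give one tied document a very low score. This freedom is enough to remove the labels from the first two moments of its scores.

Call a distribution $\mu$ of $t\in\mathbb R^n$ *isotropic* if $\mathbb E t=0$ and $\mathbb E\,tt^\top$ is a multiple of the identity. We also require finite support, with rational values and probabilities.

**Lemma 1.** *(a) For $2\le r<n$ there is an isotropic $\mu$ under which, always, at least $r-1$ of $t_1,\dots,t_r$ are at least $2$, and $t_j\le1$ for all $j>r$.*

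*(b) For every $\eta>0$ there is an isotropic $\mu$ with $\Pr[t=(n,n-1,\dots,1)]\ge1-\eta$.*

*Proof.* For $s,\lambda>0$, let $W(s,\lambda)$ equal $s$ with probability $\lambda/(\lambda+s^2)$, and $-\lambda/s$ otherwise. It has mean zero and variance $\lambda$. For (b), take independent $t_i\sim W(n+1-i,\lambda)$ with $\lambda$ a large integer.

For (a), let $Z$ equal $2$ with probability $9/10$ and $12$ otherwise, so that $\mathbb EZ=3$ and $\mathbb EZ^2=18$. Let $J$ be independent and uniform on $\{1,\dots,r\}$. Put

$$t_i=Z-3r\,I[J=i]\qquad(i\le r).$$

Then $\mathbb Et_i=0$, $\mathbb Et_i^2=9r$, and $\mathbb Et_it_j=18-9-9=0$ for $i\ne j$. For $j>r$, take independent $t_j\sim W(1,9r)$. ∎

## 4 Hardness Framework

We now show that scores with any isotropic distribution can be hidden from efficient learners. Constants in $O(\cdot)$ may depend on $n$, $\mu$ and a fixed rational tolerance $\rho>0$.

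### 4.1 Encoding a Formula in Feature Vectors

By the PCP theorem [6], there is a constant $\varepsilon_0>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from *far* ones, in which every assignment violates an $\varepsilon_0$ fraction of the clauses. Each clause has three distinct variables.

In the clause–variable game, one player receives a random clause and returns one of its seven satisfying assignments. The other receives a random variable of that clause and returns a bit. They win if their answers agree. By the parallel repetition theorem [7], there is an absolute constant $\omega<1$ such that, for a far formula, no strategy wins $s$ parallel copies with probability above $\omega^s$.

Let $N$ be the number of clauses plus the number of variables. Fix an integer $K\ge9/(1-\omega)$ and set

$$m=\lceil\log_2N\rceil,\qquad T=(Km^2)^2,\qquad h=\frac1{2m\sqrt T}.$$

A *question* is a $T$-tuple whose entries are clauses or variables. An *answer* gives a satisfying assignment to each clause entry and a bit to each variable entry. The letter $u$ always denotes a question made of clauses only, and $\mathbb E_u$ is the uniform average over these.

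Given $u$, draw $v\sim\nu_\beta(u)$ by replacing each clause, independently with probability $\beta$, by a random one of its variables. Let $\nu(u)$ be the uniform mixture of $\nu_\beta(u)$ over $\beta\in\{h,2h,\dots,mh\}$. An answer $a$ to $u$ restricts to an answer $a|_v$ to $v$.

The feature space $\mathbb R^d$ has one coordinate for each pair of a question and an answer to it. Thus $7^T\le d$, $N^T\le d\le(7N)^T$, and $\log d=\Theta(m^5)$. Let $V$ be the subspace of vectors $z$ such that

$$z_{v,c}=\sum_{a:\,a|_v=c}z_{u,a}\tag{3}$$

for every $u$, every $v$ obtainable from $u$, and every answer $c$ to $v$. Let $e_{q,c}$ be the orthogonal projection onto $V$ of the unit vector of coordinate $(q,c)$. These vectors have norm at most one and can be computed in time $\mathrm{poly}(d)$.

For $\theta\in\mathbb R^d$, write $\theta_{q,c}=\langle\theta,e_{q,c}\rangle$ and $\theta_q=(\theta_{q,c})_c$. These numbers are the coordinates of the projection of $\theta$ onto $V$, so they satisfy (3). Define

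$$Q_u(\theta)=\|\theta_u\|_2^2+\mathbb E_{v\sim\nu(u)}\|\theta_v\|_2^2 .$$

**Lemma 2.** *If the formula is far, then for every $\theta\in\mathbb R^d$, with the convention $0/0=0$,*

$$\mathbb E_u\,\frac{\|\theta_u\|_\infty^2}{Q_u(\theta)}=O(4^{-m}).$$

The proof is in Appendix A.

### 4.2 Bounding the Distance from Random Ranking

Let $H=d^3$ and $\sigma=\rho/(2T+2)$. The *ideal list* is drawn as follows. Choose $u$ uniformly and $x$ uniformly from $[0,H)^d$. For each answer $a$ to $u$, draw an independent $t^a\sim\mu$. Put

$$x_i=x+\sum_a t^a_i\,e_{u,a}+\sigma\xi_i\qquad(i=1,\dots,n).\tag{4}$$

Given $u$, the noise vectors $\xi_i$ are independent copies of

$$\xi=\sum_a\chi_a e_{u,a}+\sum_v\sqrt{p_v}\sum_c\chi_{v,c}e_{v,c}+d^{-3/2}\zeta .\tag{5}$$

Here $p_v$ is the probability of $v$ under $\nu(u)$. The variables $\chi_a$, $\chi_{v,c}$ and the coordinates of $\zeta\in\mathbb R^d$ are independent standard Gaussians. The variance of $\langle\theta,\xi\rangle$ is therefore $Q_u(\theta)+d^{-3}\|\theta\|^2$.

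Let $\mu'$ be $\mu$ with its coordinates permuted uniformly at random. By isotropy, $\mu$ and $\mu'$ have the same first and second moments. Let $x'_1,\dots,x'_n$ be the list (4) built from $\mu'$. This list is exchangeable, so every scorer ranks it uniformly at random.

**Lemma 3.** *If the formula is far, then for all measurable $g_1,\dots,g_n:\mathbb R^d\to[-1,1]$ that have period $H$ in each coordinate,*

$$\Big|\mathbb E\prod_i g_i(x_i)-\mathbb E\prod_i g_i(x'_i)\Big|=O(T^3\,2^{-m}).$$

The proof is in Appendix B. The lemma leads to the main reduction.

**Theorem 1.** *Fix $n\ge2$, an isotropic $\mu$ on $\mathbb R^n$, and $\rho>0$. From any sufficiently large formula one can construct, in time $\mathrm{poly}(d)=2^{O(\log^5N)}$, a $\mathrm{poly}(d)$-time sampler of lists $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|=O(d^{7/2})$ and the following properties.*

*(i) If the formula is satisfiable, there is a nonzero $w\in\{0,1\}^d$ such that always $|\langle w,x_i\rangle-s-t_i|\le\rho$ for all $i$, where $s$ is a random real number and $t\sim\mu$.*

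*(ii) If the formula is far, the ranking produced by every admissible scorer is within total variation distance $\varepsilon_d/2$ of a uniformly random ranking.*

*Hence, under (2), no efficient learner finds, with probability $2/3$ on every distribution in case (i), a scorer whose ranking is at distance at least $\varepsilon_d$ from uniform.*

*Proof.* **The sampler.** For each answer $a$ to $u$, put $\eta_a=\chi_a+\sum_v\sqrt{p_v}\,\chi_{v,a|_v}$. This is a centered Gaussian of variance $2$. Call $\xi$ *tame* if $\max_a|\eta_a|\le T$, $\|\zeta\|\le d$ and $\|\xi\|\le d$. The Gaussian tail bound and Markov's inequality show that $\xi$ fails to be tame with probability at most

$$2\cdot7^Te^{-T^2/4}+\frac1d+\frac{2\cdot7^T+1}{d^2}=O(1/d).$$

The sampler computes (4), using zero in place of any $\xi_i$ that is not tame. It then rounds each coordinate down to a multiple of $d^{-3}$. The displacements $x_i-x$ have norm $O(d)$, which gives the norm bound.

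All real numbers are computed to $\mathrm{poly}(d)$ bits. Since $x$ is uniform, a coordinate is unlikely to lie near a rounding boundary. The output can thus be coupled to equal the rounded ideal list with probability $1-O(1/d)$.

**Case (i).** A satisfying assignment answers every question. Let $w$ be the indicator vector of these answers, and let $a^*$ be its answer to $u$. Then $w\in V$, so $\langle w,e_{q,c}\rangle$ is the $(q,c)$ coordinate of $w$. Before rounding,

$$\langle w,x_i\rangle=\langle w,x\rangle+t_i^{a^*}+\sigma\langle w,\xi_i\rangle .$$

For tame $\xi$ we have $|\langle w,\xi\rangle|=|\eta_{a^*}+d^{-3/2}\langle w,\zeta\rangle|\le T+1$. The noise term is therefore at most $\rho/2$ in absolute value. Rounding and numerical error add $O(d^{-2})$.

**Case (ii), scorers with at most $2^b$ values.** Absorb the rounding of features into $f$. Relabel the values of $f$, in order, as $b$-bit integers. Each displacement in the sampler has $\ell_1$ norm $O(d^{3/2})$, so all documents lie in $[0,H)^d$ with probability $1-O(1/d)$. At a cost of $O(1/d)$, we may thus use the ideal list and replace $f$ by its periodic extension from this box.

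For a $b$-bit integer $s$, let $s_\ell$ be its $\ell$-th most significant bit and $s_{<\ell}$ the string of earlier bits. Let $\psi$ assign independent random signs to bit strings. Then

$$I[s=s']=\mathbb E_\psi\,\psi(s)\psi(s'),\qquad I[s>s']=\sum_{\ell=1}^b\mathbb E_\psi\big[\psi(s_{<\ell})s_\ell\cdot\psi(s'_{<\ell})(1-s'_\ell)\big].\tag{6}$$

Fix a ranking. Given the scores, its probability is a sum over the ways to put $>$ or $=$ between consecutive documents. Each term is the product of the $n-1$ corresponding indicators, times a tie-breaking constant in $[0,1]$. By (6), this probability is a combination of products $\prod_ig_i(x_i)$ with $|g_i|\le1$ and total weight at most $(b+1)^{n-1}$.

On the exchangeable list the ranking has probability $1/n!$. By Lemma 3, its probability on the ideal list differs from this by

$$O\big((b+1)^{n-1}T^32^{-m}\big).$$

Since $\log(1/\varepsilon_d)=O(m^{5/6})$, this is $2^{-m+o(m)}=o(\varepsilon_d)$. Summing over the $n!$ rankings gives (ii) for these scorers.

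**Case (ii), linear scorers.** The zero scorer is already covered, so let $f=\langle\theta,\cdot\rangle$ with $\|\theta\|=1$. In the ideal list, each score difference has an independent Gaussian summand with standard deviation at least $\sigma d^{-3/2}$. Hence all differences exceed $4d^{-2}$ in absolute value, except with probability $O(Td^{-1/2})=o(\varepsilon_d)$.

On this event, the ranking is unchanged by rounding the features, and by then rounding the scores down to multiples of $d^{-2}$. The rounded scorer takes $\mathrm{poly}(d)$ values on the relevant ball, so the previous case applies.

**The learner.** Suppose such a learner exists. Run it on the sampler for its time bound, and reject if its output does not have the required form. Otherwise, estimate the distance of its ranking from uniform to within $\varepsilon_d/8$, using $O(\varepsilon_d^{-2})$ fresh lists. Accept if the estimate exceeds $3\varepsilon_d/4$. A constant number of repetitions distinguishes satisfiable from far formulas in time $2^{\mathrm{polylog}\,N}$, contradicting (2). ∎

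### 4.3 Differences from Existing Hardness Results

Theorem 1 differs from the closest earlier results in three ways.

First, the scorer may have any internal form. The NP-hardness results for noisy halfspaces [8] and for intersections of two halfspaces [9] require the output to be a halfspace, or a function of boundedly many halfspaces. There are known barriers to basing the hardness of unrestricted PAC learning on NP-hardness [10]. Our reduction uses a feature specific to ranking, namely that a scorer reads one document at a time.

Second, there is no label noise, the lists have constant length, and the target is linear. Known lower bounds for unrestricted hypotheses use lattice, cryptographic or average-case assumptions. They need either noise [11,12] or a growing number of halfspaces [13,14]. An intersection of $r$ halfspaces can be encoded by lists with up to $r$ relevant documents, but the complexity of learning two halfspaces remains open; see [15]. Wikum et al. [16] show that beating random retrieval is hard for statistical query learners when the target is a ReLU network. Those results also cover predictors that read a whole list at once, which ours does not.

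Third, the hidden ranker can be exactly perfect. Guruswami et al. [17] reduce Unique Games to beating a random ordering on an explicit, almost satisfiable set of ordering constraints. For the constraints of NDCG@k, an explicit satisfiable instance is easy, because it is a system of AND/OR precedence constraints [18]. A lookup table can therefore fit a training set efficiently. The hardness here concerns unseen documents.

Several tools come from earlier work. The subspace (3) is folding, as in [9,19]. Repetition in which few clauses are replaced by variables follows [20]. Decoding a Fourier frequency into a strategy follows [21]. Appendix B uses the Lindeberg replacement method [22], and conclusion (ii) is an analogue of uselessness in the sense of [23]. The additions here are the extrapolation step in Lemma 2 and the translation-invariant replacement bound in Lemma 3, which needs only two moments to match.

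### 4.4 A Case: NDCG@k with a Tie at the Cutoff

Consider the ranking that places the documents with labels above $y_k$ first, in label order, and all other documents in uniformly random order. Let $B$ be its expected NDCG@k. For binary labels with $r>k$ relevant documents, $B=r/n$.

**Theorem 2.** *Assume (2). Fix labels and a cutoff with $y_k=y_{k+1}>y_n$. No efficient learner guarantees expected NDCG@k at least $B+\varepsilon_d$ on distributions with margin $d^{-5}$.*

*Proof.* Let $p$ documents have labels above $y_k$, and let $r$ have label $y_k$. Then $r-1\ge k-p\ge1$ and $r<n-p$. Generate the last $n-p$ documents by Theorem 1, with $\rho=1/4$ and with $\mu$ from Lemma 1(a). In case (i), at least $k-p$ documents of label $y_k$ score at least $1/2$ more than every document with a smaller label.

Let $C$ be twice the largest absolute coordinate in the support of $\mu$, plus two. For $i\le p$, set

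$$x_i=x_{p+1}+C(p+1-i)\mathbf 1,$$

where $\mathbf 1$ is the all-ones vector. Since $\langle w,\mathbf 1\rangle\ge1$, these documents come first, in order, with score gaps at least one. Divide all features by $d^4$ and normalize $w$. For large $d$, the features have norm at most one and the margin is at least $d^{-9/2}/2\ge d^{-5}$.

In any ranking, moving the first $p$ documents to the top in label order cannot decrease (1). So a scorer with expected NDCG@k at least $B+\varepsilon_d$ orders the last $n-p$ documents at distance at least $\varepsilon_d$ from uniform. Theorem 1 rules out learning such a scorer. ∎

When more than $k$ documents share the top label, a constant scorer attains $B$, and the theorem is tight. With Section 3.1, this settles the binary case for efficient learners under (2), at margin $d^{-5}$.

| Relevant documents | Best linear ranker | Optimal learnable NDCG@k, as $d\to\infty$ |
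|---|---|---|
| $1\le r\le k$ | $1$ | $1$ |
| $k<r<n$ | $1$ | $r/n$ |

Theorem 2 also limits every surrogate bound, whatever its weights and whether or not it is convex.

**Corollary 1.** *In the setting of Theorem 2, let a loss $L$, including any additive constant, be an upper bound on $1-\text{NDCG@k}$. Fix $\varepsilon>0$. Suppose an efficient learner minimizes the expectation of $L$ to within $\varepsilon$ over a class of admissible scorers. Then for infinitely many $d$ there is a distribution with margin $d^{-5}$ on which every scorer in the class has expected loss at least $1-B-2\varepsilon$.*

*Proof.* Otherwise the learner guarantees NDCG@k at least $B+\varepsilon$. ∎

With a small amount of noise, the same hardness holds for every ranking measure. This includes untruncated NDCG, average precision and pairwise accuracy.

**Corollary 2.** *Assume (2). Fix $n\ge2$, $\eta>0$ and any measure that maps rankings to $[0,1]$. Consider distributions in the unit ball on which a unit linear ranker produces the order $1,\dots,n$, with score gaps at least $d^{-5}$, on at least a $1-\eta$ fraction of queries. No efficient learner guarantees a value $\varepsilon_d$ above that of a random ranking.*

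*Proof.* Apply Theorem 1 with Lemma 1(b) and $\rho=1/4$, and rescale as in Theorem 2. ∎

## 5 Conclusion

This paper shows that a tie at the cutoff is a computational obstacle to optimizing NDCG@k, and that no choice of loss removes it. Under assumption (2), an efficient learner of linear or bounded-precision scorers cannot guarantee a constant advantage over random ranking once more than $k$ documents share the top label. This holds even when a linear ranker is perfect with inverse-polynomial margin.

The result is asymptotic and concerns worst-case distributions. It does not cover nonlinear scorers with polynomially many output bits, or rankers that compare the feature vectors of several documents. When the split tie lies below the top label, we prove only that $B$ is an upper bound.

## A Theoretical Justification of Lemma 2

For each $u$, choose an answer $a=a(u)$ that maximizes $|\theta_{u,a}|$. Define

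$$s_u=\mathbb E_{v\sim\nu(u)}\frac{\theta_{v,a|_v}^2}{\|\theta_v\|_2^2}.$$

**A strategy for the repeated game.** The first player answers $u$ with $a(u)$. The second answers $v$ with $c$ with probability $\theta_{v,c}^2/\|\theta_v\|_2^2$, and answers arbitrarily if $\theta_v=0$. Their answers agree with probability at least $\mathbb E_us_u$.

Condition on $\beta$, on the set $S$ of replaced positions, and on the clauses outside $S$. What remains is $|S|$ parallel copies of the clause–variable game. Since $\beta\ge h$ and $hT=Km/2$,

$$\mathbb E_us_u\le\mathbb E\,\omega^{|S|}\le\big(1-h(1-\omega)\big)^T\le e^{-9m/2}\le2^{-6m}.\tag{7}$$

**Extrapolation to $\beta=0$.** Fix $u$, and let $P(\beta)=\mathbb E_{v\sim\nu_\beta(u)}\theta_{v,a|_v}$. For an answer $a'$ to $u$, let $\kappa_\ell(a')$ be the fraction of the three variables in position $\ell$ on which $a'$ and $a$ agree. By (3),

$$P(\beta)=\sum_{a'}\theta_{u,a'}\prod_{\ell:\,a'_\ell\ne a_\ell}\beta\,\kappa_\ell(a').$$

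So $P$ is a real polynomial with $P(0)=\theta_{u,a}$. Each position has six alternatives to $a_\ell$. By Cauchy–Schwarz, for complex $\beta$ with $|\beta|\le3/(2\sqrt T)$,

$$|P(\beta)|\le\|\theta_u\|_2\,(1+6|\beta|^2)^{T/2}\le e^7\|\theta_u\|_2 .$$

Since $mh=1/(2\sqrt T)$, Cauchy's estimate on circles of radius $1/\sqrt T$ gives $|P^{(m)}|\le m!\,T^{m/2}e^7\|\theta_u\|_2$ on $[0,mh]$. The $m$-th forward difference of $P$ with step $h$ equals $h^mP^{(m)}$ at some point of this interval. Therefore

$$\Big|\sum_{j=0}^m(-1)^j\binom mjP(jh)\Big|\le m!\,(h\sqrt T)^me^7\|\theta_u\|_2\le2^{-m}e^7\|\theta_u\|_2 .\tag{8}$$

Another use of Cauchy–Schwarz gives

$$\sum_{j=1}^m|P(jh)|\le m\,\mathbb E_{v\sim\nu(u)}|\theta_{v,a|_v}|\le m\sqrt{s_u\,Q_u(\theta)} .$$

Isolating the term $j=0$ in (8), we obtain

$$\|\theta_u\|_\infty\le\big(m2^m\sqrt{s_u}+e^72^{-m}\big)\sqrt{Q_u(\theta)} .$$

Square this, divide by $Q_u(\theta)$ and average over $u$. By (7), the result is at most $2m^24^m2^{-6m}+2e^{14}4^{-m}=O(4^{-m})$. ∎

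## B Theoretical Justification of Lemma 3

We work on the torus $(\mathbb R/H\mathbb Z)^d$, and norms of functions refer to its uniform probability measure. Fix $u$. Define $G_i(z)=\mathbb E\,g_i(z+\sigma\xi)$. The Gaussian (5) is nondegenerate, so $G_i$ is smooth, and $|G_i|\le1$. Let $D_a$ be the derivative along $e_{u,a}$, and put

$$A_a=\max_i\|D_aG_i\|_2,\qquad B_a=\max_i\|D_a^2G_i\|_2 .$$

**Replacing one answer at a time.** Change the law of $t^a$ from $\mu$ to $\mu'$, for one answer $a$ after another. In the step for $a$, condition on all other $t^{a'}$. They give fixed displacements $z_1,\dots,z_n$. Averaging over $x$ and the independent noise vectors leaves the function

$$F(t)=\mathbb E_x\prod_iG_i(x+z_i+t_ie_{u,a})$$

of $t=t^a$. We bound its third partial derivatives at every $t$.

For $i\ne j$, Cauchy–Schwarz gives $|\partial_i^2\partial_jF|\le A_aB_a$.

Adding the same number to all $t_i$ only translates $x$, so $\sum_j\partial_jF=0$. It follows that

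$$|\partial_i^3F|=\Big|\sum_{j\ne i}\partial_i^2\partial_jF\Big|\le(n-1)A_aB_a .$$

For three distinct indices, Hölder's inequality bounds the derivative by $\max_i\|D_aG_i\|_3^3$. Integration by parts on the torus gives

$$\|D_aG_i\|_3^3=-2\,\mathbb E\big[G_i\,|D_aG_i|\,D_a^2G_i\big]\le2A_aB_a .$$

Thus every third partial derivative is at most $nA_aB_a$ in absolute value. Expand $F$ at zero. The terms of degree at most two have equal expectations under $\mu$ and $\mu'$, and both distributions have bounded support. So this step changes the expectation by $O(A_aB_a)$.

Sum over $a$ and average over $u$. By Cauchy–Schwarz, the difference in the lemma is at most

$$O(1)\Big(\mathbb E_u\sum_aA_a^2\Big)^{1/2}\Big(\mathbb E_u\sum_aB_a^2\Big)^{1/2}.\tag{9}$$

**Fourier bounds.** Expand $g_i$ in the characters of the torus, with frequencies $\theta\in(2\pi/H)\mathbb Z^d$. The coefficients $\hat g_i(\theta)$ do not depend on $u$, and $\sum_\theta|\hat g_i(\theta)|^2\le1$. Smoothing multiplies each coefficient by a positive number at most $e^{-\sigma^2Q_u(\theta)/2}$. The operator $D_a$ multiplies its modulus by $|\theta_{u,a}|$.

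We have $\|\theta_u\|_2^2\le Q_u(\theta)$, and both $se^{-s}$ and $s^2e^{-s}$ are at most one for $s\ge0$. Parseval's identity therefore gives

$$\sum_a\|D_aG_i\|_2^2\le\sum_\theta|\hat g_i(\theta)|^2\,Q_u(\theta)\,e^{-\sigma^2Q_u(\theta)}\le\sigma^{-2}$$

and

$$\sum_a\|D_a^2G_i\|_2^2\le\sum_\theta|\hat g_i(\theta)|^2\,\|\theta_u\|_\infty^2\,Q_u(\theta)\,e^{-\sigma^2Q_u(\theta)}\le\sigma^{-4}\sum_\theta|\hat g_i(\theta)|^2\,\frac{\|\theta_u\|_\infty^2}{Q_u(\theta)} .$$

Average the second bound over $u$, and apply Lemma 2 to each $\theta$. The result is $O(\sigma^{-4}4^{-m})$. Bounding each maximum over $i$ by a sum shows that (9) is $O(\sigma^{-3}2^{-m})=O(T^32^{-m})$. ∎
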